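# Independent arms do not make Thompson sampling less sensitive to its prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Simchowitz et al. (2021) showed that a prior error of $\varepsilon$ in total variation changes the reward of Thompson sampling by $O(H^2\varepsilon)$ over horizon $H$. Their matching example relies on correlation: one arm announces which of the others is best. We prove that the bound remains tight when the arms are independent under both the true and the misspecified prior, and the two priors differ on a single arm.

More generally, for $K\ge\log_2H$ arms and $\varepsilon\le1/H$, the worst-case sensitivity over product priors is $\Theta(\varepsilon H\sqrt{H\min\{K,H\}})$, the same as over all priors. The main ingredient is an amplifier. This is a family of $O(\log H)$ independent arms on which a constant number of extra pulls of one arm leads Thompson sampling, with high probability, to make $\Omega(H)$ extra pulls of another.

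## 1 Introduction

Thompson sampling (TS) needs a prior, and in meta-learning that prior is an estimate. Simchowitz et al. [STK+21] bound the cost of an estimation error $\varepsilon$ by $2H^2\varepsilon$. One factor of $H$ counts the steps at which the wrong prior may change an action. The other bounds the damage done by one changed action.

In their lower bound, one action matters this much because it reveals information about every other arm. With independent arms, a pull teaches the learner about one arm only, and TS already pulls each arm as often as it is likely to be best. One might therefore expect a stray pull to be absorbed quickly. Indeed, [STK+21] remark that the quadratic dependence may be avoidable for the independent Gaussian arms of [KKZ+21]. This leads us to ask:

> *Does independence across arms limit the sensitivity of Thompson sampling to its prior?*

### 1.1 Our Contributions

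**Tight sensitivity for product priors.** The answer is no, once there are logarithmically many arms. With $H$ independent arms, misspecification can cost $\Omega(H^2\varepsilon)$. For every $K\ge\log_2H$, product priors are within a constant factor of the worst case over all $K$-armed priors. To our knowledge, no lower bound of higher order than $H\varepsilon$ was known for product priors.

**Amplification through the sampling rule.** Independent arms still compete to have the largest posterior sample. We use this competition to build a stage that turns a lead in one arm's pull count into a lead sixteen times larger in another's. Stages can be chained in spite of the algorithm's own sampling noise. As a consequence, the choice of a single pull can change the expected total reward of well-specified TS by $\Omega(H)$.

### 1.2 Related Work

**Prior sensitivity.** Liu and Li [LL16] bound regret in terms of the prior mass of the true model. Kveton et al. [KKZ+21] prove a bound quadratic in $H$ for independent Gaussian arms. The closest work is [STK+21], whose $\Omega(H^2\varepsilon)$ example has correlated arms. Their two-armed product example shows only that trajectory laws can differ by $\Omega(H\varepsilon)$. For Gaussian linear models with initial exploration, the prior alignment method gives sharper upper bounds [BSZ19, PPM21]. Our result shows that a general improvement must use more than independence.

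**Independent arms.** Independence helps TS in other respects. Sellke and Valiant [SV26] prove that TS then makes at most twice the expected number of mistakes of any policy. We borrow their description of an arm by a score and a feedback sequence. A monotonicity argument in Lemma B.1 is in the spirit of [SS20], and we convert feedback sequences into i.i.d. rewards using Shamir's secret sharing [Sha79].

## 2 Setting and Notation

**Bandits under misspecification.** We use the model of [STK+21]. A mean vector $\boldsymbol\mu\in[0,1]^K$ is drawn from a prior $P_\theta$. Given $\boldsymbol\mu$, reward vectors in $[0,1]^K$ are i.i.d. from a known law $\mathcal D(\boldsymbol\mu)$ with mean $\boldsymbol\mu$. At each of $H$ steps, $\mathsf{TS}(\theta')$ samples a mean vector from the posterior computed under $P_{\theta'}$ and pulls its best arm. We write $R(\theta,\mathsf{TS}(\theta'))$ for its expected total reward, and set
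$$\operatorname{Loss}(\theta,\theta')=R(\theta,\mathsf{TS}(\theta))-R(\theta,\mathsf{TS}(\theta')).$$

**Independent arms.** An instance has *independent arms* if $P_\theta$ and $P_{\theta'}$ are product measures and $\mathcal D(\boldsymbol\mu)=\bigotimes_a\mathcal D_a(\mu_a)$. All posteriors are then product measures.

**Results we use.** Besides textbook inequalities and the performance difference lemma [Kak03], we need two facts.

- *Regret bound* [BL13, Theorem 1]. For any prior on $K$ arms with rewards in $[0,1]$, well-specified TS has Bayesian regret at most $14\sqrt{KH}$.
- *De-conditioning lemma* [STK+21]. If two laws $Q,Q'$ of $(X,Y)$ share the conditional law of $X$ given $Y$, then $\mathbb E_{X\sim Q}\mathrm{TV}(Q(Y|X),Q'(Y|X))\le2\,\mathrm{TV}(Q(Y),Q'(Y))$.

## 3 Prior Sensitivity with Independent Arms

We start with the case that matches the bound of [STK+21].

**Corollary 3.1.** *There is a universal $c>0$ such that, for all large $H$ and all $0<\varepsilon\le1/H$, some instance with $H$ independent arms has $\mathrm{TV}(P_\theta,P_{\theta'})=\varepsilon$ and $\operatorname{Loss}(\theta,\theta')\ge cH^2\varepsilon$.*

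This is the case $K=H$ of the next theorem.

### 3.1 General Lower and Upper Bounds

**Theorem 3.2.** *There are universal constants $c,H_0>0$ with the following property. For all $H\ge H_0$, $K\ge\log_2H$ and $0<\varepsilon\le1/H$, there is an instance with $K$ independent arms such that $\mathrm{TV}(P_\theta,P_{\theta'})=\varepsilon$ and*
$$\operatorname{Loss}(\theta,\theta')\ \ge\ c\,\varepsilon H\sqrt{H\min\{K,H\}}.$$
*The priors and reward laws have finite support, the priors differ on one arm only, and every history possible under one prior is possible under the other.*

A short combination of the two quoted facts shows that correlation cannot do more.

**Proposition 3.3.** *For arbitrary priors on $K$ arms at distance $\varepsilon$, we have $|\operatorname{Loss}(\theta,\theta')|\le30\,\varepsilon H\sqrt{H\min\{K,H\}}$.*

*Proof.* Let $Q(\tau,a)$ be the expected remaining reward under $\theta$ if, after history $\tau$, we pull $a$ and then follow $\mathsf{TS}(\theta)$. Let $\Gamma=\sup_{\tau,a,a'}|Q(\tau,a)-Q(\tau,a')|$, over histories possible under $\theta$. The performance difference and de-conditioning lemmas give
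$$|\operatorname{Loss}(\theta,\theta')|\le\Gamma\sum_{h=1}^H\mathbb E_{\theta,\mathsf{TS}(\theta')}\,\mathrm{TV}\big(P_\theta(\boldsymbol\mu|\tau_{h-1}),P_{\theta'}(\boldsymbol\mu|\tau_{h-1})\big)\le2\varepsilon H\Gamma.\tag{3.1}$$
Applying the regret bound to the posterior after the pull gives $\Gamma\le\min\{H,1+14\sqrt{KH}\}$. ∎

For the instance of Corollary 3.1, (3.1) forces $\Gamma\ge cH/2$. Taking the posterior at a maximizing history as a new prior gives the following.

**Corollary 3.4.** *For all large $H$, there is a product prior on $H$ independent arms and a horizon at most $H$ for which two choices of the first pull, each followed by well-specified TS, give expected total rewards that differ by $\Omega(H)$.*

### 3.2 Proof Sketch of Theorem 3.2

It is convenient to work in the more flexible model of [SV26]. A *scored arm* consists of a hidden nonnegative integer score $X$ and a feedback sequence $Y_1,Y_2,\dots$, with a finitely supported joint law. Its $m$-th pull shows $Y_m$. TS samples each score from its posterior and pulls the highest. The key result is the following.

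**Proposition 3.5 (Amplifier).** *For every $\eta>0$ there is $M\ge1$ such that, for every integer $T\ge M^3$, the following exist:*

- *at most $\frac12\log_2T$ independent scored arms, whose highest score is always positive and uniquely attained;*
- *among them, an input arm, and an output arm that gives no feedback;*
- *a number $D_{\rm out}\in[T/(16M),T]$ and a positive integer $\vartheta$.*

*Put $\beta=40M/T$ and fix $\beta_0\in[0,\beta]$. At each step, force a pull of the input arm with probability $\beta_0$ if it has never been pulled, and with probability $\beta_1$ otherwise. At unforced steps, follow TS. Then:*

*(a) If $\beta_1=0$, with probability at least $1-\eta$ the output arm is pulled at most $\vartheta-D_{\rm out}$ times in the whole infinite run.*

*(b) If $\beta_1\in\{\beta,2\beta\}$, with probability at least $1-\eta$ it is pulled at least $\vartheta$ times in the first $T$ steps.*

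Each stage of the amplifier has a source, a rectifier and a target, and a clock arm opens and closes windows in which they interact. The source periodically reveals a fair sign that slightly changes its chance of being best. If the source is ahead of schedule, it reveals the sign before the window opens, and the rectifier gains or loses a few pulls. Part of each gain is passed to the target, while losses are absorbed by the clock. Over $n$ repetitions the source's lead moves like $\sqrt n$, whereas the target's grows like $n$.

Each arm's posterior probability of being best is a martingale, so forcing cannot raise the *expected* pull count of the output arm. Rare events must offset the typical gain. We therefore turn pulls into reward through a device that saturates: the output arm affects the reward only through the time at which it reveals one bit.

Appendix A proves Proposition 3.5. Appendix B derives the lower bound for scored arms, and Appendix C returns to i.i.d. rewards.

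## 4 Discussion

A meta-learner that certifies only a total variation error gains nothing, in the worst case, from knowing that the prior is a product. Better guarantees must use the form of the marginals or of the likelihood.

Our reward laws are designed to release information at prescribed pull counts, and the constants are far from practical. We do not settle the Gaussian case of [KKZ+21], or the case in which all rewards are Bernoulli. We also do not know whether a bounded number of independent arms can have sensitivity of higher order than $H\varepsilon$.

## A Proof of Proposition 3.5

Section A.1 defines the arms, and Section A.2 estimates their pull rates. Section A.3 collects the probabilistic estimates into one event, on which Section A.4 argues deterministically.

Constants in $O,\Omega,\Theta$ are absolute. We write $o(1)$ for a quantity that vanishes as $M\to\infty$, uniformly in $T\ge M^3$, and we take $M$ large. A run is *off* if $\beta_1=0$ and *on* otherwise.

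### A.1 Construction

**Scales.** Let $D_j=16^{j-1}M$, and let $k$ be the largest integer with $D_{k+1}\le T/M$. For stages $j=1,\dots,k$, put
$$M_j=\min\{D_j,T/D_j\},\qquad S_j=M_j^{1/100},\qquad x_j=4^{k-j}D_j/T,$$
$$n_j=\lceil(\log M_j)^{1/4}\rceil,\qquad\delta_j=2^{-n_j},\qquad\rho_j=\delta_j^{n_j+1},\qquad\gamma_j=1280/n_j.$$
Since $n_j^3=o(\log M_j)$ and $16^{k-j}\le T/D_j$,
$$\rho_j^{-(2n_j+1)}\le S_j,\qquad x_{j+1}=4x_j,\qquad x_j\le M_j^{-1/2}.\tag{A.1}$$
The numbers $M_j\ge M$ grow geometrically from both ends of the range of $j$. Hence, for each fixed $c'>0$,
$$\sum_j\exp(-c'n_j)=o(1),\qquad\sum_jM_j^{-c'}=o(1).\tag{A.2}$$
When the stage $j$ is clear, we drop its subscript from $D,S,x,n,\delta,\rho,\gamma$.

**Workers.** Arms $1,\dots,2k+1$ are *workers*. Worker $1$ is the input and worker $2k+1$ is the output. Stage $j$ has *source* $a=2j-1$, *rectifier* $b=2j$ and *target* $e=2j+1$.

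The posterior of worker $i$ is described by one number $u_i$. Its score is $4i+4$ with probability $u_i$, and otherwise is equally likely to be $4i-2$ or $0$. Initially $u_a=u_b=\delta_j$. We set $u_0=u_{2k+1}=0$.

**The clock.** Arm $0$ is the *clock*, and its pulls are *ticks*. The ticks are divided into a waiting period of $\lfloor T/4\rfloor$ ticks, followed by stages $1,\dots,k$. Stage $j$ has $n$ *cycles*, and cycle $r$ has four *phases*, in this order:

| Phase | Position | Weight | Pacing arm | Quota |
|---|---|---|---|---|
| advance | $4a-3$ | $xS^2\rho^{2r-2}$ | $a$ | $50D$ |
| probe | $4a+1$ | $xS^2\rho^{2r-1}$ | $a$ | $D$ |
| spill | $4b+1$ | $xS^4\rho^{2r-2}$ | $b$ | $D$ |
| drain | $4b+3$ | $xS^4\rho^{2r-1}$ | $b$ | $D$ |

The clock has a hidden label, which is either one of the phases or a default label of weight $1$ and position $8k+5$. The label is drawn with probability proportional to weight, and the clock's score is its position. The last tick of each phase reveals whether that phase is the label. A positive answer is an *alarm*.

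Distinct arms have no positive score in common, so the highest score is uniquely attained. There are $2k+2\le\frac12\log_2T$ arms.

**Pull probabilities.** Suppose the clock has raised no alarm. Let $W$ be the total weight of the unfinished phases. Let $V_i$ and $W_i$ be the parts of this weight at positions at most $4i+1$ and at most $4i+3$, respectively. Put $Z_i=2^{i-2k}\prod_{l>i}(1-u_l)$. Then TS pulls arm $i$ with probability $q_i/(1+W)$, where for a worker
$$q_i=u_iW_iZ_i+\tfrac12(1-u_{i-1})V_{i-1}Z_{i-1}.\tag{A.3}$$
The two terms correspond to winning with score $4i+4$ and with score $4i-2$. For the clock, $1\le q_0\le1+W$.

Worker $i$ can affect whether the clock wins only if the clock and all workers $l>i$ score below $4i+4$. Therefore
$$|\partial q_0/\partial u_i|\le2^{i-2k}W_i.\tag{A.4}$$

**The nominal run.** In cycle $r$ of stage $j$, define $\bar u_a=\bar u_b=\delta_j^r$. Before stage $j$ these two values are $\delta_j$, and after it they are $\delta_j^{n_j+1}$. A bar on $q_i$ or $Z_i$ means evaluation at $\bar u$. Barred quantities are deterministic and constant in each phase.

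A phase with pacing arm $i$ has length $L=\lceil\text{quota}\cdot\bar q_0/\bar q_i\rceil$ ticks. The *nominal count* $\bar N_i$ is the sum of $\bar q_i/\bar q_0$ over the ticks so far. With $N_i$ the actual number of pulls, the *lead* of worker $i$ is $N_i-\bar N_i$.

**Worker feedback.** Let $A_r$ be the value of $\bar N_a$ at the start of the $r$-th probe phase. Let $B_0$ be the value of $\bar N_b$ at the start of the stage. Let $B_r-B_{r-1}$ be the increase of $\bar N_b$ over the first three phases of cycle $r$. Thus $A_{r+1}\ge A_r+50D$ and $B_r\ge B_{r-1}+D$.

Draw independent fair signs $s_1,\dots,s_n$ for each stage. For $r=1,\dots,n$:

- At its pull number $\lceil A_r+4D\rceil$, the source *tosses*: $u_a$ changes from $\delta^r$ to $\delta^r(1+\gamma s_r)$.
- At its pull number $\lceil A_r+40D\rceil$, the source *drops*.
- At its pull number $\lceil B_r\rceil$, the rectifier *drops*.

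In the $r$-th drop, the current value $u$ becomes $\delta^{r+1}$ with probability $(1-u)/(1-\delta^{r+1})$. Otherwise it becomes $1$ forever, which we also call an *alarm*. At all other pulls $u$ is unchanged.

Each $u_i$ is a martingale in the pull count. Its values are the worker's feedback, and the score is drawn using its final value. Hence $u_i$ is indeed the posterior probability of the score $4i+4$.

### A.2 Estimates on the Rates

**Lemma A.1.** *In the absence of alarms, the following hold, with $Z=4^{j-k}$ in stage $j$.*

*(a) $W=o(1)$ and $Z_{a-1},Z_a,Z_b=\Theta(Z)$.*

*(b) At all times, $q_i=O(S_j^4D_j/T)$ and $q_i\le\delta_j^2$ for $i\in\{2j-1,2j,2j+1\}$.*

*(c) In a phase of cycle $r$ with weight $w$ and length $L$:*

| Phase | Weights | Length |
|---|---|---|
| advance | $V_{a-1},W_a=\Theta(w)$ | $wZL=\Theta(D)$ |
| probe | $V_a=W_a=\Theta(w)$, $\ V_{a-1}=O(\rho w)$ | $\delta^rW_a\bar Z_aL/\bar q_0=(1+O(\delta))D$ |
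| spill | $V_b,W_b=(1+O(\rho))w$, $\ W_a=O(\rho w)$ | $\delta^rW_b\bar Z_bL/\bar q_0=(1+O(\delta))D$ |
| drain | $W_b=\Theta(w)$, $\ W_a\le V_b=O(\rho w)$ | as for spill |

*(d) Stage $j$ has $O(n_jT/S_j)$ ticks, and the whole schedule has $T/4+o(T)$ ticks.*

*Proof.* (a) Stage $j$ has total weight $O(x_jS_j^4)=O(M_j^{-0.46})$, and $u_a,u_b\le2\delta_j$. Now use (A.2).

(b) Only phases of stages $j'\le j+1$ enter (A.3). Since $S_{j'}^4\le2^{|j-j'|}S_j^4$ and $x_{j'}=4^{j'-j}x_j$, their total weight is $O(x_jS_j^4)$. Thus $q_i=O(Zx_jS_j^4)=O(S_j^4D_j/T)=O(M_j^{-0.96})$, which is at most $\delta_j^2$.

(c) Earlier stages are finished, and no phase has position $4a+3$. So $W_a$ counts only advance and probe phases of stage $j$, whose successive weights have ratio $\rho$. This gives the weights in the first two rows.

Successive spill and drain weights also have ratio $\rho$. The other phases counted by $W_b$ are advance or probe phases of stages $j$ and $j+1$, of total weight $O(xS^2)$. In a spill or drain phase, $\rho w\ge xS^3$ by (A.1). This gives the remaining weights.

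In an advance phase, (A.3) gives $\bar q_a=\Theta(wZ)$. In the other phases, the second term of (A.3) for the pacing arm is $O(\delta)$ times the first, because $\rho\le\delta^{r+1}$. Rounding $L$ adds at most $1\le\delta D$ nominal pulls. This gives the lengths.

(d) By (A.1), $\delta^nwZ\ge xSZ=SD/T$ in every phase, so $L=O(T/S)$. Sum using (A.2). ∎

### A.3 The Good Event

**Lemma A.2.** *With probability $1-o(1)$, all of the following hold.*

*(G1) No feedback sequence contains an alarm.*

*(G2) In every stage, $\gamma|s_1+\dots+s_r|\le1$ for all $r\le n$.*

*(G3) The schedule ends within $T$ steps. For every $j$, every $i\in\{2j-1,2j,2j+1\}$ and every step up to $T$, the number of unforced pulls of $i$ so far is within $\delta_jD_j$ of the sum of $q_i/q_0$ over the ticks so far.*

*(G4) The waiting period has at most one forced pull in an off run, and between $9D_1$ and $21D_1$ in an on run. Stage 1 has at most $\delta_1D_1$ forced pulls.*

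*Proof.* A worker's alarm probability is at most its initial $u_i$, by the martingale property. The clock's is at most the initial $W$. By Hoeffding's maximal inequality, (G2) fails in stage $j$ with probability at most $2\exp(-n_j/(2\cdot1280^2))$. These probabilities sum to $o(1)$ by (A.2).

Now fix feedback sequences satisfying (G1). Every step is a tick with conditional probability $1-o(1)$. By Markov's inequality applied to the other steps, with probability $1-o(1)$ both the waiting period and the whole schedule take $(1+o(1))T/4$ steps.

The difference in (G3) is a martingale whose increments have conditional variance at most $2q_i$. By Lemma A.1(b) and Doob's inequality, it exceeds $\delta_jD_j$ within $T$ steps with probability $O(S_j^4/(\delta_j^2D_j))=O(M_j^{-0.9})$. These probabilities also sum to $o(1)$.

In an off run there is at most one forced pull in total. In an on run, $q_1=\Omega(S_1^2D_1/T)$ during the waiting period, so with probability $1-o(1)$ the input is first pulled within $o(T)$ steps. Since $\beta_1T/4\in\{10D_1,20D_1\}$, Chebyshev's inequality gives the first part of (G4). The expected number of forced pulls in stage 1 is $O(\beta n_1T/S_1)=o(\delta_1D_1)$, which gives the second part. ∎

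### A.4 Propagation of the Lead

**Lemma A.3.** *On the good event, for each $j\le k+1$, the lead of worker $2j-1$ at the start of stage $j$ lies in $[-D_j,D_j]$ in an off run and in $[8D_j,24D_j]$ in an on run. Here the start of stage $k+1$ means the end of the schedule.*

*Proof.* In cycle $r$, put $y_r=\gamma s_r$ in an on run and $y_r=0$ in an off run. Call a step of cycle $r$ of stage $j$ *regular* if, when it begins:

1. $u_i=\bar u_i$ for $i=a-1$ and for all $i>b$;
2. $u_b=\delta^r$ in the advance and probe phases, and $u_b\in\{\delta^r,\delta^{r+1}\}$ in the other two;
3. $u_a=\delta^r(1+y_r)$ in the probe phase.

A step of the waiting period is regular if $u=\bar u$. Workers below $a-1$ are irrelevant in stage $j$, because every remaining clock position exceeds their scores.

We prove the lemma together with the claim that all steps are regular, by induction on steps. Each estimate below uses the regularity of earlier steps only. Each also holds for an initial part of a phase, with its main term prorated. We check along the way that the estimates make the next step regular.

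**The clock's rate.** In stage $j$, only $u_a$ and $u_b$ can make $q_0$ differ from $\bar q_0$. By (A.4) and Lemma A.1(c), the difference is $O(wZ)$ in an advance phase and $O(\delta^rwZ)$ in the other phases. So the sum of $|q_0-\bar q_0|$ over the ticks of any phase is $O(D)$.

We also have $|q_i/q_0-q_i/\bar q_0|\le q_i|q_0-\bar q_0|$. With Lemma A.1(b), (G3) and (G4), this shows that for $i\in\{a,b,e\}$, over any interval within a phase,
$$\text{the increase in }N_i\ =\sum_{\text{ticks}}q_i/\bar q_0+O(\delta D).\tag{A.5}$$

**Waiting workers.** Before stage $j$, its rectifier and target have $q_i=\bar q_i$, by condition 1. The same estimates bound their leads during that time by
$$\delta_jD_j+\delta_j^2\sum_{j'<j}O(n_{j'}D_{j'})=O(\delta_jD_j).\tag{A.6}$$
A worker's first update requires a count that exceeds its nominal count at the start of its own stage $j'$ by at least $D_{j'}$ if it is the rectifier, and by at least $54D_{j'}$ if it is the source. So no worker beyond the current target updates early.

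In the waiting period, the lead of worker 1 is its number of forced pulls plus $O(\delta_1D_1)$. By (G4), it does not update during that period, and the lemma holds for $j=1$.

**The source.** We use (A.3), (A.5) and Lemma A.1(c) in each phase.

In an advance phase, $|u_a-\bar u_a|\le2\delta$. Hence $q_a$ and $q_b$ are within $O(\delta wZ)$ of their nominal values, and $q_e=\bar q_e$. All three leads change by $O(\delta D)$.

In a probe phase,
$$q_a-\bar q_a=y_r\delta^rW_a\bar Z_a+O(\rho wZ),\qquad q_b-\bar q_b=-\tfrac12y_r\delta^rW_a\bar Z_a,\qquad q_e=\bar q_e.$$
So the leads of $a,b,e$ change by $y_rD$, $-y_rD/2$ and $0$, each up to $O(\delta D)$.

In a spill or drain phase, both $q_a$ and $\bar q_a$ are $O(\rho wZ)$, so the source's lead changes by $O(\delta D)$.

By (G2), the source's lead therefore stays within $D+O(n\delta D)\le1.1D$ of its value at the start of the stage. During the $r$-th probe, it follows that
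$$N_a-A_r\in[-3D,\ 3.5D]\ \ \text{(off)},\qquad N_a-A_r\in[6D,\ 27D]\ \ \text{(on)}.$$
In an off run, the source has made its first $r-1$ drops but not its $r$-th toss. In an on run, it has made its $r$-th toss but not its $r$-th drop. This is condition 3.

**The rectifier.** We show that cycle $r$ starts with $u_b=\delta^r$ and $N_b=B_{r-1}+O(\delta D)$. For $r=1$ this is (A.6). Given the statement for $r$, the preceding estimates show that the spill phase starts with
$$N_b=B_r-D-y_rD/2+O(\delta D)<B_r.$$
So the $r$-th drop has not yet occurred.

In a spill or drain phase of length $L$, the rate $q_b/\bar q_0$ is $(1+O(\delta))D/L$ before the drop and $O(\delta D/L)$ after it. By (A.5), the fraction of the spill phase's ticks that follow the drop is
$$\max\{-y_r/2,\,0\}+O(\delta).\tag{A.7}$$
If the drop has not occurred by the end of that phase, at most $\gamma D/2+O(\delta D)$ pulls are missing. The drain phase would supply $(1+O(\delta))D$ pulls without a drop, so the drop occurs there.

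After the drop, $b$ receives $O(\delta D)$ further pulls in the cycle, too few to reach $B_{r+1}$. Thus the cycle ends with $u_b=\delta^{r+1}$ and $N_b=B_r+O(\delta D)$. This last error does not depend on the error at the start of the cycle, so the constant does not grow with $r$. We obtain condition 2, and also the case $i=a-1$ of condition 1 for the next stage.

**The target.** Until the rectifier drops in a cycle, $q_e=\bar q_e$. For the rest of the cycle,
$$q_e-\bar q_e=\tfrac12(\delta^r-\delta^{r+1})V_b\bar Z_b.$$
Divided by $\bar q_0$, this is $(\frac12+O(\delta))D/L$ in the spill phase and $O(\delta D/L)$ in the drain phase. By (A.7), the target's lead grows in cycle $r$ by $\frac D4\max\{-y_r,0\}+O(\delta D)$.

In an off run, its lead therefore stays $O(n\delta D)=o(D)$. In an on run, (G2) shows that the number of negative signs is within $1/(2\gamma)$ of $n/2$. The final lead is then within $D/8+o(D)$ of
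$$\gamma nD/8=160D=10D_{j+1}.$$
In both cases the lead stays below $11D_{j+1}$ throughout the stage, so the target does not update. This completes condition 1 and proves the lemma for $j+1$. ∎

To finish the proof of Proposition 3.5, let $\bar N$ be the final nominal count of the output arm. Put $D_{\rm out}=D_{k+1}$ and $\vartheta=\lceil\bar N+4D_{\rm out}\rceil$. On the good event the schedule ends within $T$ steps. The clock is then known to have the highest score, so the output arm is never pulled again. Lemma A.3 gives (a) and (b) once $M$ is large enough in terms of $\eta$. ∎

## B The Lower Bound for Scored Arms

### B.1 Payoff Arms

Put $\Lambda=400$, $m=\min\{\lfloor K/2\rfloor,\lfloor H/(16\Lambda^2)\rfloor\}$ and $\Delta=\Lambda\sqrt{m/H}\le1/4$. Take $m$ independent Bernoulli *payoff arms*. Each is *good*, with mean $1/2$, with probability $1/(2m)$. Otherwise it is *bad*, with mean $1/2-\Delta$.

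The *payoff process* samples these arms from their posteriors and pulls the highest-indexed arm whose sample is good. If there is none, it *passes*. This is TS with one additional known arm of mean $1/2$ and a fixed tie-breaking rule.

Let $C(s)$ be $\Delta$ times the number of pulls of bad arms in the first $s$ steps. Then $\mathbb EC(s)$ is the Bayesian regret. Put $\ell_s=\mathbb E[C(s)-C(s-1)]$.

**Lemma B.1.** *There is a universal $c_1>0$ such that, for large $H$ and every positive integer $T\le H/9$:*

*(a) $\ell_s$ is nonincreasing, and $\mathbb EC(H)-H\ell_{H-T}\ge c_1\Delta H-\Delta T$.*

*(b) The first $8T$ steps contain at least $T$ passes, except with probability at most $2\Lambda\sqrt{8T/H}+\exp(-T/4)$.*

*Proof.* All arms are bad with probability $z=(1-\frac1{2m})^m\in[0.5,0.61]$. Let $P$ be the law of the first $s$ steps, and let $P_0$ be their law when all arms are bad. Convexity of KL divergence, the chain rule, and $\mathrm{kl}(\frac12-\Delta,\frac12)\le4\Delta^2$ give $\mathrm{KL}(P_0\|P)\le2s\Delta^2/m$. By Pinsker's inequality,
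$$\mathrm{TV}(P_0,P)\le\Lambda\sqrt{s/H}.\tag{B.1}$$

(a) Let $\pi_i$ be the posterior probability, before step $s$, that arm $i$ is good. Each step passes with unconditional probability $z$, so
$$\ell_s/\Delta=1-z-\mathbb E\sum_i\pi_i^2\prod_{l>i}(1-\pi_l).$$
The sum is convex in each coordinate separately, and a step changes at most one coordinate, by a martingale increment. Hence $\ell_s$ is nonincreasing.

For $s\le H/(100\Lambda^2)$, considering only the event that all arms are bad and using (B.1) gives $\ell_s\ge\Delta z(1-z-0.1)\ge0.14\Delta$. Monotonicity and the regret bound give $\ell_{H-T}\le14\sqrt{(m+1)/(H-T)}\le0.07\Delta$. The claim now follows from
$$\mathbb EC(H)-H\ell_{H-T}\ge\sum_{s\le H-T}(\ell_s-\ell_{H-T})-\Delta T.$$

(b) The conditional probability of passing is $z\,dP_0/dP$, evaluated on the history so far. Let $A$ be the event that it falls below $1/4$ within $8T$ steps. Stopping when it first does so gives $P_0(A)\le P(A)/2$. Thus $P(A)\le2\Lambda\sqrt{8T/H}$ by (B.1). Outside $A$ the conditional probabilities sum to at least $2T$, and the Azuma–Hoeffding inequality finishes the proof. ∎

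### B.2 The Two Priors

Fix a small universal $\eta$, to be chosen below, and let $H$ be large. Take the amplifier with $T=\lfloor\eta H\rfloor$, and let $X_*$ be its largest possible score. Add the payoff arms, giving payoff arm $i$ the score $X_*+1+i$ if it is good and $0$ if it is bad. This uses at most $K$ arms, and we pad to $K$ with arms of score $0$.

Every pull earns $1/2$, except that a pull of a bad payoff arm earns $1/2-\Delta$. The learner sees only the feedback, which for a payoff arm is its Bernoulli draws. We now modify two arms, using fresh independent randomness.

**Output arm.** With probability $v=D_{\rm out}/(2H)$, its score is replaced by the *jackpot* score $X_*+m+2$. Its $\vartheta$-th pull reveals whether this happened.

**Input arm.** Put $\kappa=\varepsilon/\beta\le1$. The first pull additionally shows a flag. The arm's score is replaced by $X_*+1$ with a probability that depends on the flag and on the prior:

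| Flag | Probability of flag | Replacement under $\theta$ | Replacement under $\theta'$ |
|---|---|---|---|
| $0$ | $1-\kappa$ | $0$ | $0$ |
| $+$ | $\kappa/2$ | $\beta$ | $2\beta$ |
| $-$ | $\kappa/2$ | $\beta$ | $0$ |

No other feedback depends on the replacement. The two priors are products, differ only on the input arm, and give all feedback sequences the same law. Their total variation distance is $\kappa\beta=\varepsilon$.

### B.3 Comparing the Rewards

Under either prior, TS has the following description. Let $\xi_1,\dots,\xi_H$ be independent Bernoulli$(v)$ coins.

- Until the jackpot bit is revealed, TS pulls the output arm at step $h$ if $\xi_h=1$. Otherwise it takes the next step of the payoff process.
- Whenever the payoff process passes, TS takes the next step of the amplifier process of Proposition 3.5. Here $\beta_0=\varepsilon$ under both priors, and $\beta_1$ is the replacement probability in the table.
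- If a jackpot is revealed, TS pulls the output arm forever. If its absence is revealed, TS ignores the remaining coins.

The payoff process, the amplifier process, the coins and the jackpot bit are independent. Let $F(\beta_1)$ be the expected total reward for a given $\beta_1$. Averaging over the flag gives
$$\operatorname{Loss}(\theta,\theta')=\kappa\big(F(\beta)-\tfrac12F(2\beta)-\tfrac12F(0)\big).\tag{B.2}$$

Let $\sigma$ be the step of the output arm's $\vartheta$-th pull, or $H$ if there is none. Put $I=\sum_{h\le\sigma}\xi_h$ and $I^*=\sum_{h\le H}\xi_h$. The payoff process runs for $\sigma-I$ steps if there is a jackpot, and for $H-I$ steps otherwise. The jackpot bit is independent of $(\sigma,I,C)$. Hence $F(\beta_1)=H/2-\mathbb EC(H)+\mathbb EG$, where
$$G=v\,[C(H)-C(\sigma-I)]+(1-v)\,[C(H)-C(H-I)].$$

Put $U=\Delta vH$. We have $0\le G\le\Delta(vH+I^*)$ and $vH\ge1$, so $\mathbb EG^2\le9U^2$. By Cauchy–Schwarz, an event of probability $O(\sqrt\eta)$ contributes only $O(\eta^{1/4})U$ to $\mathbb EG$, whatever the amplifier does on it. Also, $\Pr[I^*\ge D_{\rm out}]\le2/D_{\rm out}\le\eta$ by Chebyshev's inequality.

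**Off runs.** With probability at least $1-2\eta$, the amplifier pulls the output arm at most $\vartheta-D_{\rm out}$ times and $I^*<D_{\rm out}\le T$. Then $\sigma=H$ and $G=C(H)-C(H-I^*)$. Since $I^*$ is independent of $C$ and $\ell_s$ is nonincreasing,
$$\mathbb EG\le vH\ell_{H-T}+O(\eta^{1/4})U.$$

**On runs.** By Proposition 3.5(b) and Lemma B.1(b), with probability $1-O(\sqrt\eta)$ the first $8T$ payoff steps suffice to produce $\vartheta$ pulls of the output arm, and $I^*\le T$. Then $\sigma\le9T$, and
$$|G-vC(H)|\le9\Delta vT+\Delta\sum_{h\le9T}\xi_h.$$
The right side has mean at most $18\eta U$. Since $vC(H)\le U$ always,
$$\mathbb EG=v\,\mathbb EC(H)+O(\eta^{1/4})U.$$

Substituting both estimates into (B.2) and applying Lemma B.1(a),
$$\operatorname{Loss}(\theta,\theta')\ge\kappa U\big(c_1/2-O(\eta^{1/4})\big)\ge c_1\kappa U/4$$
for a small enough universal $\eta$. This choice also fixes $M$. Finally,
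$$\kappa U=\frac{\varepsilon T}{40M}\cdot\frac{\Delta D_{\rm out}}2\ \ge\ \frac{\varepsilon\Delta T^2}{1280M^2}\ =\ \Omega\Big(\varepsilon H\sqrt{H\min\{K,H\}}\Big).\tag{B.3}$$

## C From Scored Arms to I.I.D. Rewards

**Lemma C.1.** *For the instance of Appendix B and any $\zeta>0$, there is an instance with $K$ independent arms, in the sense of Section 2, with the same distance between the priors and with $\operatorname{Loss}(\theta,\theta')$ changed by at most $\zeta$. It has the additional properties listed in Theorem 3.2.*

*Proof.* We first make the feedback i.i.d., and then encode it in rewards.

**I.i.d. messages.** Consider an arm other than a payoff arm. Encode its feedback $Y_1,\dots,Y_H$ in a large finite field $\mathbb F$. For each $i\le H$, independently choose a uniformly random polynomial $f_i$ of degree less than $i$ with $f_i(0)=Y_i$. The arm's hidden state is $\omega=(X,f_1,\dots,f_H)$. A pull draws a uniform $t\in\mathbb F\setminus\{0\}$ and shows the message $(t,f_1(t),\dots,f_H(t))$. Given $\omega$, the messages are i.i.d.

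Suppose $s$ pulls have used distinct points. For $i\le s$, they determine $f_i$, whose nonconstant coefficients are independent of $(X,Y)$. For $i>s$, the observed values of $f_i$ are uniform and independent of $(X,Y)$. So under either prior, the posterior of $(X,Y)$ is exactly its posterior given $Y_1,\dots,Y_s$.

Both versions of TS therefore behave as in Appendix B until a point repeats. That event has probability at most $H^2/(|\mathbb F|-1)$, so its effect on the rewards is as small as we wish.

**Rewards.** Let $g$ be an injection from the finite set of states and messages into $[0,1]$, and let $\iota>0$ be small. Give a non-payoff arm in state $\omega$ the mean
$$\mu=\tfrac12+\iota^2X+\iota^3g(\omega).$$
With probability $1-\iota$, its reward is $\frac12+\iota^2g(\text{message})$. Otherwise its reward is a Bernoulli variable whose parameter makes the overall mean equal to $\mu$. This parameter tends to $1/2$ as $\iota\to0$, so it is valid for small $\iota$. Payoff arms remain Bernoulli, with mean $\frac12+\iota^2X$ if good and $\frac12-\Delta$ if bad.

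Each arm's mean determines its state, and hence its reward law $\mathcal D_a(\mu_a)$. The arm with the largest mean is the one with the largest score. The distance between the priors is unchanged, because the states determine $(X,Y)$ and are generated from $(X,Y)$ by the same kernel under both priors. The polynomials have the same law under both priors, so the same histories are possible under both.

Identify each reward with the message or bit it represents. There are then finitely many states and histories, and as $\iota\to0$ all likelihoods converge to those of the message model. Both posteriors converge on every history of positive limiting probability, and the other histories have vanishing probability. The means converge to the earnings of Appendix B. Thus both expected total rewards converge. ∎

Taking $\zeta=c_1\kappa U/8$ and using (B.3) proves Theorem 3.2. ∎
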